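\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}

\title{The Price of Adversarial Robustness in Learning-based Conformal Novelty Detection Is Set by a Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaDetect learns a novelty score from the test data and controls the false discovery rate (FDR) for any learning algorithm. We determine how much of this can be retained under adaptive attacks. We first show that perturbing one test sample can make AdaDetect, with a linear score, reject every untouched null. We then give a smoothed scheme that controls the FDR in finite samples, for any learner, against any attacker who sees and perturbs all the data within a total cost $B$. Our main result is that this scheme is asymptotically minimax optimal among all robust procedures that use the learner as a black box. The optimal power has a single-letter formula. Given the learner's accuracy on smoothed data, it depends on the attack model and the noise only through $B\Gamma$, where $\Gamma$ is the Shannon capacity per unit cost of the smoothing channel. The converse uses Wyner--Ziv binning and needs only an attacker who sees the test data and alters one sample, so keeping the calibration data secret gains nothing in the worst case. For learners that separate novelties perfectly, the largest budget compatible with full power is exact among all procedures, black-box or not.
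\end{abstract}

\section{Introduction}
Suppose that a user holds a sample of nominal observations and must decide which members of a large test batch are novelties. Conformal methods do this with finite-sample control of the false discovery rate (FDR)~\cite{bh}. The method of Bates et al.~\cite{bates} learns its score from nominal data alone. AdaDetect~\cite{ada} also lets the learner look at the test batch, so that the score adapts to the novelties that are actually present.

Zhang et al.~\cite{zhang} began the study of attacks on the raw data of these methods. They bound the FDR of AdaDetect when a fixed set of test samples is perturbed by a rule that treats the calibration samples and the other null test samples symmetrically. They leave three things open: attacks without this symmetry, including their own surrogate attack; attacks on the training and calibration data; and a defense, for which they suggest randomized smoothing.

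The symmetry matters for the following reason. AdaDetect is valid because its learner cannot tell calibration samples from null test samples. The attacker can tell them apart, and whatever it writes into the data is read by the learner. A perturbation is therefore also a \emph{message}, and it can change the decisions on samples that were never touched. We use this view to answer two questions.

\emph{Can one learn from attacked data with an arbitrary learner and still control the FDR?} One can. Adding noise to the data places a channel between the attacker and the learner. If the attack has total cost $B$ and the channel has capacity per unit cost $\Gamma$, at most about $B\Gamma$ nats get through. Our scheme discounts the observed evidence by this amount.

\emph{How much power must be given up?} Asymptotically, exactly what this discount costs. Every pattern of scores that the scheme declines to trust can be forged by some attacker, in a way that no black-box procedure can recognize. For example, consider squared $\ell_2$ cost and a learner that separates $m_1$ novelties perfectly under Gaussian noise of variance $\sigma^2$. With $m$ test samples, $\ell$ calibration samples and $m_1/m$ a small constant, full power at level $\alpha$ can be guaranteed up to
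\[
B\approx 2\sigma^2\,\alpha\, m_1\log(1+\ell/m)
\]
and no further. The exact threshold is in (\ref{eq:threshold}).

\subsection{Contributions and Outline}
We make three contributions. First, we show that AdaDetect can break down completely under an attack on one sample (Theorem~\ref{thm:one}). Second, we construct a scheme with finite-sample FDR control under all attacks of bounded cost on the training, calibration and test data (Theorem~\ref{thm:valid}). Third, and mainly, we determine the optimal power under this robustness requirement (Theorems~\ref{thm:main} and~\ref{thm:white}). Section~\ref{sec:back} gives the setting, Section~\ref{sec:main} the results, and Section~\ref{sec:num} some numerical values. The theorems are proved in the appendices.

\subsection{Related Works}
\noindent{\bf Error control and its robustness.} The closest work is~\cite{zhang}. Chen et al.~\cite{chen} attack the Benjamini--Hochberg (BH) procedure by changing a few $p$-values while the others stay fixed. Balachandran~\cite{bala} obtains guarantees under adversarial contamination by computing the evidence with a frozen score. Barber et al.~\cite{bcs} give nearly matching bounds on the FDR inflation of knockoffs under a misspecified model. Simultaneous bounds on false discoveries for conformal scores appear in~\cite{gazin,song,magnani}; they require exchangeable null scores, which an attack destroys. Our confidence set for the null counts follows the closed-testing idea of~\cite{goeman,magnani}. We know of no earlier method that controls the FDR under adaptive attacks while an arbitrary learner is trained on the attacked batch, nor of an optimality result for this problem.

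\noindent{\bf Smoothing and adaptive data analysis.} Randomized smoothing certifies single predictions~\cite{cohen}, conformal coverage~\cite{gendler}, predictions under poisoned training data~\cite{weber}, and accuracy under Wasserstein shifts~\cite{kumar}. Correcting a test for the information used to select it is due to~\cite{dwork,rogers}. Theorem~\ref{thm:valid} combines these ideas with the change of measure in~\cite{mironov}. The main new work lies in showing that the resulting correction cannot be improved.

\noindent{\bf Tools for the converse.} We use capacity per unit cost~\cite{verdu}, binning with side information at the decoder~\cite{wz}, and the likelihood-encoder form of soft covering~\cite{scp}. Hiding the content of samples from a procedure by random masks follows~\cite{hardt,steinke}. Our keyed learners resemble the backdoors of~\cite{goldwasser}.

\section{Background}\label{sec:back}
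We follow the notation of~\cite{ada,zhang}. The samples $Z_1,\dots,Z_{n+m}$ lie in $\mathcal X^d$. The first $k$ are training samples, the next $\ell=n-k\ge1$ are calibration samples, and the last $m$ are test samples. We call the $N=\ell+m$ calibration and test samples the \emph{pool}. The null test indices form a set $\Hc_0\subseteq[1:m]$ of size $m_0=m-m_1$, which may be random. If a procedure makes $R$ rejections, $V$ of them in $\Hc_0$, then
\[
\mathrm{FDR}=\E\Bigl[\frac{V}{R\vee1}\Bigr],\qquad \mathrm{power}=\E\Bigl[\frac{R-V}{m_1\vee1}\Bigr].
\]
The target level is $\alpha\in(0,1)$. Logarithms are natural, $0/0=0$, inequalities between vectors are coordinatewise, and $|x|$ is the sum of the coordinates of $x\ge0$.

\begin{assumption}\label{as:exch}
Given $\Hc_0$, the training samples and the non-null test samples, the calibration samples and the null test samples are exchangeable.
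\end{assumption}

\subsection{The AdaDetect Scheme}
A \emph{learner} is a measurable function $s(z;(z_1,\dots,z_k),(z_{k+1},\dots,z_{n+m}))$ that is invariant under permutations of its last argument. AdaDetect evaluates it on the data to get a score $O_i$ for each pool sample. It then applies the BH procedure to
\[
p_j=\frac{1}{\ell+1}\Bigl(1+\sum_{i=k+1}^n\mathbf 1\{O_i>O_{n+j}\}\Bigr),\qquad j\in[1:m].
\]
Under Assumption~\ref{as:exch} and without ties, its FDR is at most $\alpha$~\cite{ada}. For symmetric attacks on $m_a$ fixed null samples, \cite[Theorem~1]{zhang} states
\begin{equation}\label{eq:zhang}
\mathrm{FDR}\le\frac{m_0-m_a}{m}\,\alpha+m_a\,\E\Bigl[\frac1{R\vee1}\Bigr].
\end{equation}

\subsection{Attacks and Smoothing Channels}
Changing one coordinate from $x$ to $x'\neq x$ costs $\rho(x,x')\in(0,\infty)$, and $\rho(x,x)=0$. An \emph{attack of cost $B$} replaces the data $Z$ by any random $\widetilde Z$ such that
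\[
\sum_{i=1}^{n+m}\sum_{j=1}^d\rho(Z_{i,j},\widetilde Z_{i,j})\le B .
\]
The attacker may use all the data, $\Hc_0$, the learner, and the results of earlier runs of the detector. We require only that the user's random draws in the current run be independent of $(\Hc_0,Z,\widetilde Z)$. The oracle and surrogate attacks of~\cite{zhang} are covered whenever they respect the budget.

A \emph{smoothing channel} is a Markov kernel $x\mapsto W_x$ from $\mathcal X$ to a space $\mathcal Y$. Write $D$ for the Kullback--Leibler divergence and $D_a(P\|Q)=\frac1{a-1}\log\E_Q[(dP/dQ)^a]$ for the R\'enyi divergence of order $a>1$. Put
\[
\Gamma=\sup_{x\ne x'}\frac{D(W_{x'}\|W_x)}{\rho(x,x')},\qquad
\Gamma_a=\sup_{x\ne x'}\frac{D_a(W_{x'}\|W_x)}{\rho(x,x')}.
\]
Thus $\Gamma$ is Verd\'u's capacity per unit cost~\cite{verdu}, maximized over the free input $x$.

\begin{assumption}\label{as:chan}
$0<\Gamma<\infty$, and $\Gamma_a\to\Gamma$ as $a\downarrow1$.
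\end{assumption}

This holds in the usual cases.
\begin{itemize}
\item Gaussian noise of variance $\sigma^2$ with $\rho=(x-x')^2$ has $\Gamma_a=a/(2\sigma^2)$ and $\Gamma=1/(2\sigma^2)$.
\item Laplace noise of scale $\sigma$ with $\rho=|x-x'|$ has $\Gamma_a=\Gamma=1/\sigma$.
\item Flipping bits with probability $q\in(0,\frac12)$, with Hamming cost, has $\Gamma=(1-2q)\log\frac{1-q}{q}$.
\end{itemize}

\section{Adaptive Attack and Optimal Defense}\label{sec:main}

\subsection{Single-sample Attack Scheme}
Consider the linear positive-unlabeled score
\begin{equation}\label{eq:lin}
s(z)=\Bigl\langle z,\ \frac1N\sum_{i>k}z_i-\frac1k\sum_{i\le k}z_i\Bigr\rangle .
\end{equation}
The attacker sees only the test samples and changes only the last one:
\begin{equation}\label{eq:one}
\widetilde Z_{n+m}=Z_{n+m}+\varepsilon\sum_{j<m}Z_{n+j},\qquad 0<\varepsilon\le1 .
\end{equation}

\begin{theorem}\label{thm:one}
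Let all samples be i.i.d.\ $\mathcal N(0,I_d)$ nulls. Let $m\to\infty$ with $k/m$ and $\ell/m$ bounded away from $0$ and $\infty$, and with $\varepsilon^2d/(m\log m)\to\infty$. Under the attack (\ref{eq:one}), with probability tending to one, AdaDetect with the score (\ref{eq:lin}) rejects all $m-1$ untouched test samples.
\end{theorem}

The proof is in Appendix~\ref{app:one}. The FDR tends to $1$, whereas the right side of (\ref{eq:zhang}) tends to $\alpha$. So the symmetry hypothesis behind (\ref{eq:zhang}) cannot be dropped, even for $m_a=1$. With $d=m^4$ and $\varepsilon=1/m$, the attacked sample moves by only about $m^{-1/2}$ times its norm.

\subsection{Smoothed Detection Scheme}
From now on learners act on $\mathcal Y^d$ and take values in $[1:K]$. We call these values \emph{cells}. A real-valued score can be cut into cells at quantiles of its values on the pool, which preserves permutation invariance.

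For nonnegative vectors $x,y$ define
\[
H(x)=\sum_c x_c\log\frac{|x|}{x_c},\qquad G(x,y)=H(x+y)-H(x)-H(y).
\]
This is the log-likelihood-ratio statistic for homogeneity of two count vectors:
\begin{equation}\label{eq:Gmin}
G(x,y)=\min_p\Bigl\{|x|\,D\bigl(\tfrac{x}{|x|}\big\|p\bigr)+|y|\,D\bigl(\tfrac{y}{|y|}\big\|p\bigr)\Bigr\},
\end{equation}
with the minimum at $p=(x+y)/(|x|+|y|)$. The function $G$ is continuous and homogeneous of degree one. Fix $\delta\in(0,\alpha)$ and set
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{a>1,\ \Gamma_a<\infty}\Lambda_a,\qquad \Lambda_a=B\Gamma_a+\frac{a}{a-1}\log\frac1\delta+K\log(N+1).
\end{equation}
For Gaussian noise, $\Lambda=\bigl(\sqrt{B/(2\sigma^2)}+\sqrt{\log(1/\delta)}\bigr)^2+K\log(N+1)$.

\textbf{Step 1: Smooth.} Pass every coordinate of every received sample independently through $W$.

\textbf{Step 2: Learn and count.} Run the learner on the smoothed data and find the cell of each smoothed pool sample. Let $C_c$ and $T_c$ be the numbers of calibration and test samples in cell $c$. Let $T^0_c$ be the unobserved number of null test samples in cell $c$.

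\textbf{Step 3: List the plausible null counts.} Form
\[
\widehat\Vc=\{v\in\mathbb Z^K:\ 0\le v\le T,\ G(v,C)\le\Lambda\}.
\]

\textbf{Step 4: Reject.} Choose a distribution $\nu$ on integer vectors $0\le r\le T$ such that
\begin{equation}\label{eq:constraint}
\E_{r\sim\nu}\Bigl[\frac1{|r|\vee1}\sum_c r_c\frac{v_c}{T_c}\Bigr]\le\alpha-\delta\qquad\text{for all }v\in\widehat\Vc .
\end{equation}
Draw $r\sim\nu$ and reject $r_c$ uniformly chosen test samples from each cell $c$.

Any $\nu$ that satisfies (\ref{eq:constraint}) is allowed, such as a point mass that rejects a union of cells. For the best power, we maximize $\E_\nu\sum_c\hat w_cr_c/T_c$ for some weights $\hat w$. This is a linear program, of polynomial size for fixed $K$. The \emph{default weights} estimate the novelty mass in each cell, in the manner of~\cite{bls}:
\[
\hat w_c=\frac{T_c}{m}-\hat\pi_0\frac{C_c}{\ell},\qquad \hat\pi_0=\min_{c:\,C_c>0}\frac{T_c/m}{C_c/\ell}.
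\]
The learner is trained once, on a single noisy copy of the data.

\subsection{Analysis}
\begin{theorem}\label{thm:valid}
Under Assumptions~\ref{as:exch} and~\ref{as:chan}, for all sample sizes, all dimensions, every learner and every attack of cost $B$, the smoothed scheme satisfies $\P(T^0\in\widehat\Vc)\ge1-\delta$ and $\mathrm{FDR}\le\alpha$.
\end{theorem}

The proof, in Appendix~\ref{app:valid}, rests on two lemmas. We write $\P_{\rm clean}$ and $\P_{\rm att}$ for probabilities when Step~1 is applied to $Z$ and to $\widetilde Z$, respectively.

\begin{lemma}\label{lem:tail}
For every $x\geq 0$, $\P_{\rm clean}(G(T^0,C)>x)\le(N+1)^Ke^{-x}$.
\end{lemma}
\begin{proof}
Smoothing preserves Assumption~\ref{as:exch}, and the learner is permutation invariant. So, given $\Hc_0$, the cells of the $\ell+m_0$ null pool samples are exchangeable. Given also $S=T^0+C$, the probability that $C=y$ is
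\[
\prod_c\binom{S_c}{y_c}\Big/\binom{\ell+m_0}{\ell}\le(N+1)\exp\Bigl(\sum_cH(y_c,S_c-y_c)-H(\ell,m_0)\Bigr)=(N+1)e^{-G(S-y,y)} .
\]
Here we used $e^{H(i,j)}/(i+j+1)\le\binom{i+j}{i}\le e^{H(i,j)}$. There are at most $(N+1)^{K-1}$ values of $y$.
\end{proof}

\begin{lemma}\label{lem:change}
For every event $E$ determined by $\Hc_0$ and the smoothed data, and every $a>1$ with $\Gamma_a<\infty$,
\[
\P_{\rm att}(E)\le\bigl(e^{B\Gamma_a}\,\P_{\rm clean}(E)\bigr)^{1-1/a}.
\]
\end{lemma}
\begin{proof}
Condition on $(\Hc_0,Z,\widetilde Z)$. The two laws of the smoothed data are then product measures. R\'enyi divergence is additive, so their divergence of order $a$ is at most $B\Gamma_a$. H\"older's inequality gives the claim conditionally, as in~\cite{mironov}. Jensen's inequality removes the conditioning.
\end{proof}

\subsection{The Optimal Power}
Let $m\to\infty$ with $\ell/m\to\kappa\in(0,\infty)$ and $B/m\to\beta\in[0,\infty)$. The number $k$ is arbitrary.

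A \emph{problem} consists of a dimension $d$, a data distribution satisfying Assumption~\ref{as:exch}, and a learner. A \emph{black-box procedure} receives the raw, possibly attacked samples. It may evaluate the learner at $e^{o(m)}$ adaptively chosen inputs, and it is otherwise unrestricted. In particular, it need not smooth the data. It is \emph{robust} if its FDR is at most $\alpha$ for every problem and every attack of cost $B$.

We describe how good a learner is by its \emph{profile} $(\pi,u,w)$. Here $\pi\in(0,1)$ is the proportion of novelties, and the probability vectors $u$ and $w$ are the cell distributions of nulls and novelties. We put $t=(1-\pi)u+\pi w$ and assume $t_c>0$ for all $c$. A sequence of problems has this profile if, without attack, Steps~1 and~2 give
\begin{equation}\label{eq:profile}
C/\ell\to u,\qquad T^0/m\to(1-\pi)u,\qquad T/m\to t\qquad\text{in probability.}
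\end{equation}

Suppose that the nulls have mass $v_c$ in cell $c$ and that a fraction $f_c$ of this cell is rejected. The false discovery proportion is then $\varphi(f,v)=\langle f,v\rangle/\langle f,t\rangle$. Define
\begin{align}
\Vc_\lambda&=\{v\in\mathbb R^K:\ 0\le v\le t,\ G(v,\kappa u)\le\lambda\},\nonumber\\
\Pi(\lambda)&=\sup\bigl\{\E\langle F,w\rangle:\ \E\,\varphi(F,v)\le\alpha\ \text{ for all }v\in\Vc_\lambda\bigr\},\label{eq:Pi}
\end{align}
where the supremum is over random vectors $F$ in $[0,1]^K$. Our main theorem says that the minimax power is $\Pi(\beta\Gamma)$. In parts (a) and (b), power is evaluated on unattacked data, so it measures the price of being protected.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:chan} hold, fix a profile, and put $\lambda=\beta\Gamma$.

(a) \emph{Achievability.} Run the smoothed scheme with $\delta=\alpha/m$ and $\hat w=w$. If $w_c=0$ for some $c$, the default weights may be used instead, and the profile need not be known. This procedure is robust, and on every sequence of problems with the given profile,
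\[
\liminf\ \mathrm{power}\ \ge\ \Pi(\lambda).
\]

(b) \emph{Converse.} For every robust black-box procedure and every $\epsilon>0$, there is a sequence of problems with the given profile on which
\[
\limsup\ \mathrm{power}\ \le\ \Pi(\lambda)+\epsilon .
\]
This holds even if FDR control is required only for independent samples, and only against attackers who know the learner, see the test samples alone, and alter one of them.

(c) \emph{Power under attack.} Suppose that $\beta=0$ and that the probability of each fixed deviation in (\ref{eq:profile}) decays exponentially in $m$. Then the bound in (a) also holds under every sequence of attacks of cost $B$.
\end{theorem}

Parts (a) and (c) are proved in Appendix~\ref{app:valid}, and part (b) in Appendix~\ref{app:conv}. Part (a) protects against an attacker who sees and perturbs everything, while part (b) uses one who never sees the calibration data. The two threat models therefore have the same minimax power. Also, $\Pi(0)$ is the minimax power when there is no attacker, so a budget $B=o(m)$ costs no power for a given profile.

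Here is the idea of the converse. The learner holds a long list of random ways to assign nulls to cells. The attacker picks one under which the null test samples have cell counts near $mv$, and it tells the learner which one through the channel. Sending the full index would take too many nats. However, the chosen assignment also looks unusual on the pool, which the learner sees. It is therefore enough to send a bin index, of length about $mG(v,\kappa u)$. The procedure cannot ignore such messages, because in another problem the same message comes from a true novelty.

We call a profile \emph{separable} if $K=2$, $u=(1,0)$ and $w=(0,1)$.

\begin{corollary}\label{cor}
(i) For every profile, $\Pi(\lambda)$ exceeds the trivial value $\alpha$ if and only if $\lambda<G(t,\kappa u)$.

(ii) For a separable profile, $\Pi(\lambda)=\alpha/\max\{\alpha,\theta(\lambda)\}$, where
\[
\theta(\lambda)=\max\Bigl\{\theta\in[0,1]:\ \int_0^{\theta\pi}\log\Bigl(1+\frac{\kappa}{1-\pi+x}\Bigr)dx\le\lambda\Bigr\}.
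\]
In particular, $\Pi(\beta\Gamma)=1$ if and only if
\begin{equation}\label{eq:threshold}
\beta\,\Gamma\le\int_0^{\alpha\pi}\log\Bigl(1+\frac{\kappa}{1-\pi+x}\Bigr)dx .
\end{equation}
\end{corollary}

The threshold (\ref{eq:threshold}) does not depend on the black-box restriction.

\begin{theorem}\label{thm:white}
Let Assumption~\ref{as:chan} hold, fix a separable profile, and let $0<\theta'<\theta(\beta\Gamma)$. There are learners $s_m$ and null distributions $P_{0,m}$ with the following property. Take any procedure, which may know $s_m$ and $P_{0,m}$ completely. Suppose that it has $\mathrm{FDR}\le\alpha$ under all attacks of cost $B$ whenever the samples are independent with null distribution $P_{0,m}$. Then on some sequence of unattacked problems with learners $s_m$, null distributions $P_{0,m}$ and this profile,
\[
\limsup\ \mathrm{power}\le1+\alpha-\theta' .
\]
\end{theorem}

If (\ref{eq:threshold}) fails, we can take $\theta'>\alpha$, so no procedure guarantees full power. Corollary~\ref{cor} and Theorem~\ref{thm:white} are proved in Appendix~\ref{app:white}.

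\begin{remark}
Assumption~\ref{as:exch} allows arbitrary training samples, and in the converses they are constants. One may instead require them to be i.i.d.\ nulls. The learners in Appendix~\ref{app:conv} can then treat the training samples as part of the pool, and the same proof gives the converse with $\lim n/m$ in place of $\kappa$, if this limit is finite. So Theorem~\ref{thm:main} is also exact in that model when $k=o(m)$.
\end{remark}

\section{Numerical Illustration}\label{sec:num}
Table~\ref{tab} evaluates Corollary~\ref{cor} for Gaussian smoothing and a separable profile, with $\alpha=\pi=0.1$ as in the experiments of~\cite{zhang}. The entries are values of $\sqrt{B/m}$, the root-mean-square perturbation per test sample. They come from the formulas and involve no simulation. The tolerable budget grows only logarithmically with the calibration size.

\begin{table}[h]
\centering
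\caption{Critical values of $\sqrt{B/m}$}\label{tab}
\begin{tabular}{lccc}
\hline\hline
 & $\kappa=1$ & $\kappa=10$ & $\kappa=100$\\
\hline
optimal power is $1$ up to & $0.12\,\sigma$ & $0.22\,\sigma$ & $0.31\,\sigma$\\
optimal power is $\alpha$ from & $0.38\,\sigma$ & $0.70\,\sigma$ & $0.97\,\sigma$\\
\hline\hline
\end{tabular}
\end{table}

In finite samples, suppose that $C=(\ell,0)$ and $T=(m_0,m_1)$. Then (\ref{eq:Gsep}) below gives $G(v,C)\ge v_2\log(1+\ell/m)$. Hence Step~4 may reject all the novelties as soon as $\Lambda\le(\alpha-\delta)m_1\log(1+\ell/m)$. Because of the logarithmic terms in $\Lambda$, the scheme is suited to large batches, with $\alpha m_1$ well above $\log N$.

\section{Discussion}
We have determined the power that can be guaranteed when a learner reads data that an attacker may have written to. Two questions remain.

{\bf Structured learners.} The converses use specially built learners in very high dimension. They limit guarantees that hold for every learner, which is the kind of guarantee AdaDetect offers. A particular learner, or a fixed small dimension, may allow a smaller correction. For non-separable profiles, we also do not know whether full knowledge of the learner can improve on $\Pi$.

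{\bf Power under large attacks.} The FDR guarantee holds under every attack, but we bound the power under attack only for $B=o(m)$. An attack may simply disable an arbitrary learner, so results for larger budgets will need assumptions on its stability.

\appendices

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}
After the attack, $Ns(z)=\langle z,\sum_ib_iZ_i\rangle$. Here $b_i=-N/k$ for training samples, $b_i=1+\varepsilon$ for untouched test samples, and $b_i=1$ otherwise. For $k<i<n+m$,
\[
Ns(Z_i)=b_i\|Z_i\|^2+\Bigl\langle Z_i,\sum_{i'\ne i}b_{i'}Z_{i'}\Bigr\rangle .
\]
Given $Z_i$, the last term is centered Gaussian with variance $O(m)\|Z_i\|^2$. Since $d/\log m\to\infty$, chi-square and Gaussian tail bounds and a union bound show that, with probability tending to one, for all these $i$,
\[
Ns(Z_i)=b_id+O\bigl(\sqrt{md\log m}\bigr)=b_id+o(\varepsilon d).
\]
On this event every untouched test score exceeds every calibration score. So $m-1$ of the $p$-values equal $1/(\ell+1)$. This is less than $\alpha(m-1)/m$ for large $m$, and BH rejects them all. \qed

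\section{Proofs of Theorem~\ref{thm:valid} and Theorem~\ref{thm:main}(a),(c)}\label{app:valid}
\begin{proof}[Proof of Theorem~\ref{thm:valid}]
By Lemmas~\ref{lem:tail} and~\ref{lem:change},
\[
\P_{\rm att}\bigl(G(T^0,C)>\Lambda_a\bigr)\le\bigl(e^{B\Gamma_a}(N+1)^Ke^{-\Lambda_a}\bigr)^{1-1/a}=\delta .
\]
Letting $\Lambda_a$ decrease to $\Lambda$ gives $\P_{\rm att}(T^0\notin\widehat\Vc)\le\delta$. Now condition on everything that precedes the random draws in Step~4. The conditional mean of $V/(R\vee1)$ is the left side of (\ref{eq:constraint}) at $v=T^0$. It is at most $\alpha-\delta$ if $T^0\in\widehat\Vc$, and at most $1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a),(c)]
Robustness is Theorem~\ref{thm:valid}. Assumption~\ref{as:chan} and $\log(1/\delta)=o(m)$ give $\limsup\Lambda/m\le\lambda$. By passing to subsequences and using Skorokhod's representation, we may assume that the counts in (\ref{eq:profile}) converge almost surely. If some $w_c=0$, then $\hat\pi_0\to1-\pi$ and the default weights tend to $\pi w$. So in both cases $\hat w$ tends to a positive multiple of $w$.

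Fix $\epsilon\in(0,1)$ and a feasible $F$ in (\ref{eq:Pi}) with $\E\langle F,w\rangle\ge\Pi(\lambda)-\epsilon$. Since $\varphi(f,v)$ does not change when $f$ is scaled, we may assume that $\max_cF_c\in\{0,1\}$. Let $\nu_0$ set $r_c=\lfloor F_cT_c\rfloor$ for all $c$ with probability $1-\epsilon$, and $r=0$ otherwise.

Take any $v^{(m)}\in\widehat\Vc$. Every subsequential limit $v$ of $v^{(m)}/m$ lies in $\Vc_\lambda$, because $G$ is continuous and homogeneous. Along such a subsequence, the left side of (\ref{eq:constraint}) for $\nu_0$ and $v^{(m)}$ tends to $(1-\epsilon)\E\varphi(F,v)\le(1-\epsilon)\alpha$. Hence $\nu_0$ satisfies (\ref{eq:constraint}) for all large $m$, and the maximizer $\nu$ obeys
\[
\E_\nu\sum_cw_c\frac{r_c}{T_c}\ge(1-\epsilon)(\Pi(\lambda)-\epsilon)-o(1).
\]
The conditional power is $\E_\nu\sum_c(r_c/T_c)(T_c-T^0_c)/m_1$, and $(T_c-T_c^0)/m_1\to w_c$. Fatou's lemma and $\epsilon\downarrow0$ prove (a).

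This argument used only (\ref{eq:profile}). Under the hypotheses of (c), Lemma~\ref{lem:change} with a fixed $a$ shows that (\ref{eq:profile}) also holds under attack, since $e^{B\Gamma_a}=e^{o(m)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:conv}
We build one unattacked problem with the given profile, and one attacked problem for each $v$ in a slightly shrunken copy of $\Vc_\lambda$. We then show that the procedure behaves in the same way on all of them. Throughout, the training samples are constants and the learners ignore them. We assume $\lambda>0$ until the last paragraph.

Fix $\gamma\in(0,1)$. If $G(v,\kappa u)>0$, the minimizer in (\ref{eq:Gmin}) differs from $v/|v|$, and using the same $p$ for $\gamma v$ shows that $G(\gamma v,\kappa u)<G(v,\kappa u)$. If $G(v,\kappa u)=0$, then $G(\gamma v,\kappa u)=0$. By compactness,
\[
\lambda':=\max_{v\in\gamma\Vc_\lambda}G(v,\kappa u)<\lambda .
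\]
Put $\eta=(\lambda-\lambda')/5$. Choose $x_0\ne x_1$ with $\beta D(W_{x_1}\|W_{x_0})/\rho(x_0,x_1)>\lambda'+4\eta$, and set
\[
h=\Bigl\lfloor\frac{B}{\rho(x_0,x_1)}\Bigr\rfloor,\qquad \tau=m(\lambda'+3\eta),\qquad M_1=\bigl\lceil e^{m(\lambda'+2\eta)}\bigr\rceil .
\]

\subsection{Keys and identifiers}
Each sample has two blocks of coordinates, a key and an identifier.

A \emph{key} is an $h\times J$ array. The \emph{blank} key has all entries equal to $x_0$. For a \emph{gate} $g\in[1:J]^h$, the array $\mathrm{key}(g)$ has $x_1$ in the positions $(i,g_i)$ and $x_0$ elsewhere. Turning a blank key into $\mathrm{key}(g)$ costs at most $B$. Since $\Gamma<\infty$, the measures $W_{x_0}$ and $W_{x_1}$ are equivalent. Let $L=dW_{x_1}/dW_{x_0}$, taken positive and finite everywhere. We say that $y\in\mathcal Y^{h\times J}$ \emph{opens} $g$ if
\begin{equation}\label{eq:gate}
\prod_{i=1}^h\frac{L(y_{i,g_i})}{J^{-1}\sum_{j=1}^JL(y_{i,j})}\ge e^\tau .
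\end{equation}

\begin{lemma}\label{lem:gate}
There is a choice of $J=J(m)$ such that:

(i) the smoothed version of $\mathrm{key}(g)$ opens $g$ with probability $1-o(1)$, uniformly in $g$;

(ii) any fixed $y$ opens a uniformly random gate with probability at most $e^{-\tau}$;

(iii) the smoothed blank key opens any fixed gate with probability at most $e^{-\tau}$.
\end{lemma}
\begin{proof}
For fixed $y$ and uniform $g$, the product in (\ref{eq:gate}) has mean one. Markov's inequality gives (ii). By symmetry, the probabilities in (i) and (iii) do not depend on $g$. So (iii) follows from (ii) by averaging.

For (i), the law of large numbers shows that $m^{-1}\sum_i\log L(y_{i,g_i})$ converges in probability to $\beta D(W_{x_1}\|W_{x_0})/\rho(x_0,x_1)>\lambda'+4\eta$. Since $L$ has mean one under $W_{x_0}$, we can take $J$ so large that, with probability at least $1-1/m$, all $h$ denominators are at most $1+1/h$. Their product is then at most $e$.
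\end{proof}

An \emph{identifier} is an element of $[1:Q]$, where $Q$ is a power of two. It is written in binary with the symbols $x_0$ and $x_1$. Each bit is repeated so often that a fixed decoder recovers the identifier after smoothing with probability at least $1-m^{-2}$. This is possible because $W_{x_0}\neq W_{x_1}$. The identifier of a point of $\mathcal Y^d$ means the output of this decoder.

Each problem below has a finite set $\mathcal S$ of \emph{contents} and an injection $\psi:\mathcal S\to[1:Q]$. The identifier of a sample is the image of its content under $\psi$, and identifiers in the range of $\psi$ are \emph{valid}. We take $Q$ so large that $|\mathcal S|/(Q-N)\le e^{-m}$ for all the content sets below. Their sizes will be bounded uniformly in $v$, so $Q$ and $d$ do not depend on $v$.

Every content includes an independent uniform serial number in $[1:m^3]$. The $N$ serial numbers in the pool are distinct with probability $1-O(1/m)$. An input to the learner, with evaluation point $z$, is \emph{well formed} if $z$ has a valid identifier and the $N$ pool entries have distinct valid identifiers.

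\subsection{The unattacked problem}
The parameters are $\psi$ and a gate $g$. A content is a serial number together with a cell.

\textbf{Data.} The samples are independent. A null has a cell drawn from $u$ and a blank key. Each test sample $j\ge2$ is null with probability $1-\pi$. Otherwise it is non-null, with a cell drawn from $w$ and a blank key. Test sample $1$ is non-null, with a cell drawn from $t$ and with $\mathrm{key}(g)$.

\textbf{Learner.} If the input is well formed and the key of some pool entry opens $g$, return the cell in the content of $z$. Otherwise return $1$.

By Lemma~\ref{lem:gate}(i), these problems have the profile $(\pi,u,w)$ for every sequence of parameters.

\subsection{The attacked problems}
Fix $v\in\gamma\Vc_\lambda$ with $v\ne0$, and let $\mu=|v|\in(0,1)$. Define
\[
\bar u_c=(1-m^{-2})u_c+\frac{m^{-2}}{K},\qquad I(x)=\sum_cx_c\log\frac1{\bar u_c}-H(x)=|x|\,D\bigl(\tfrac{x}{|x|}\big\|\bar u\bigr),
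\]
and
\[
x^*=mv+\ell u,\qquad M_2=\bigl\lceil e^{I(x^*)-m\eta}\bigr\rceil,\qquad M=M_1M_2 .
\]
Note that $\log M=O(m\log m)$ uniformly in $v$. We call the elements of $[1:M]$ \emph{columns} and divide them into $M_1$ \emph{bins} of size $M_2$. The parameters are $\psi$ and gates $g^1,\dots,g^{M_1}$. A content consists of a serial number, a flag in $\{0,1\}$, and a word in $[1:K]^M$.

\textbf{Data.} The samples are independent and all keys are blank. A null has flag $0$ and a word with i.i.d.\ letters from $\bar u$. A non-null has flag $1$ and a constant word, whose letter is drawn from $(t-v)/(1-\mu)$. Each test sample is null with probability $\mu$.

\textbf{Attack.} Read the contents of the test samples and draw $S\sim\mathrm{Multinomial}(m_0,v/\mu)$. A column \emph{matches} if the letters of the null test words in that column have count vector $S$. Choose $\Omega$ uniformly among the matching columns, or put $\Omega=1$ if there are none. Write $\mathrm{key}(g^b)$ into test sample $1$, where $b$ is the bin of $\Omega$. This attack has cost at most $B$, sees only the test samples, and alters one of them.

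\textbf{Learner.} A column is \emph{typical} if the count vector of its letters, over the pool entries with flag $0$, is within $m^{2/3}$ of $x^*$ in every coordinate. Suppose that the input is well formed, that there is exactly one $b$ for which some pool entry opens $g^b$, and that bin $b$ has exactly one typical column $\omega$. Then return letter $\omega$ of the word of $z$. In all other cases return $1$.

Both learners are permutation invariant, and the clean data of both problems satisfy Assumption~\ref{as:exch}.

Define the \emph{planted law} as follows. The column $\Omega$ is uniform on $[1:M]$. Given $\Omega$, the contents are drawn as above, except that letter $\Omega$ of each null \emph{test} word is drawn from $v/\mu$.

\begin{lemma}\label{lem:plant}
The joint law of $\Hc_0$, the contents and $\Omega$ under the attack is within $o(1)$ of the planted law in total variation. Under the planted law, $\Omega$ is the only typical column in its bin with probability $1-o(1)$, uniformly in the value of $\Omega$.
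\end{lemma}
\begin{proof}
We use two facts about $I$. First, $|x|$ i.i.d.\ letters from $\bar u$ have count vector $x$ with probability between $(|x|+1)^{-K}e^{-I(x)}$ and $e^{-I(x)}$~\cite[Section~11.1]{cover}. Second, $\log(1/\bar u_c)=O(\log m)$. So on $[0,N]^K$, changing each coordinate by at most $m^{2/3}$ changes $I$ by $O(m^{2/3}\log m)=o(m)$.

The terms containing $\bar u$ cancel in the identity
\[
I(mv)+I(\ell u)-I(x^*)=G(mv,\ell u).
\]
The right side is at most $m\lambda'+o(m)$, and $I(\ell u)\ge0$. Therefore
\[
\log M\ge m(\lambda'+\eta)+I(x^*)\ge I(mv)+m\eta-o(m).
\]

With probability $1-o(1)$, $S$ is within $m^{2/3}$ of $mv$ in every coordinate. Condition on $\Hc_0$ and on such an $S$. The columns match independently, each with probability $q\ge e^{-I(mv)-o(m)}$, so $Mq\ge e^{m\eta-o(m)}$. Let $A\sim\mathrm{Binomial}(M,q)$ be the number of matching columns.

Compare the attack with the experiment that draws $\Omega$ uniformly and then conditions column $\Omega$ to match. Relative to the original law of the words, the attack gives each matching column the weight $1/A$, and this experiment gives it the weight $1/(Mq)$. Including the event $A=0$, the $L^1$ distance between the two laws is
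\[
\E\Bigl|\frac{A}{Mq}-1\Bigr|\le(Mq)^{-1/2}=o(1).
\]
A column conditioned to match is a uniformly random arrangement of the counts $S$. Averaging over $S$ makes its letters i.i.d.\ from $v/\mu$, which gives the planted law.

Under the planted law, column $\Omega$ is typical with probability $1-o(1)$ by Chebyshev's inequality. Given $\Hc_0$, the null letters in any other column are i.i.d.\ from $\bar u$. Such a column is typical with probability at most $(N+1)^Ke^{-I(x^*)+o(m)}$. The bin has $M_2-1\le e^{I(x^*)-m\eta}$ other columns, and a union bound finishes the proof.
\end{proof}

\subsection{Indistinguishability}
Consider the following \emph{ideal experiment}, which does not involve $v$. Draw independently:
\begin{itemize}
\item $N$ distinct identifiers for the pool, uniformly at random;
\item a uniform gate $g$;
\item independent cells $O_i$, from $u$ for calibration samples and from $t$ for test samples.
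\end{itemize}
Test sample $1$ has $\mathrm{key}(g)$, and the other keys are blank. The procedure receives these samples and queries an \emph{ideal oracle}. The oracle returns $O_i$ if $z$ has the identifier of sample $i$, the identifiers of the queried pool are a permutation of the $N$ drawn ones, and some entry of that pool opens $g$. Otherwise it returns $1$.

For $0\le v\le t$, let $\mathcal I(v)$ be this experiment with the following choice of $\Hc_0$. Given everything else, each test sample in cell $c$ is independently declared null with probability $v_c/t_c$.

\begin{lemma}\label{lem:ideal}
Let $\psi$ and the gates be independent and uniformly random. In the attacked problem for $v$, the joint law of $\Hc_0$ and the rejection set is within $o(1)$ in total variation of its law in $\mathcal I(v)$. The same holds for the unattacked problem and $\mathcal I((1-\pi)u)$, with test sample $1$ declared non-null.
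\end{lemma}
\begin{proof}
Take the attacked problem. At a cost of $o(1)$ in total variation, we make three changes. We pass to the planted law, we draw letter $\Omega$ of the calibration words from $u$ instead of $\bar u$, and we condition the serial numbers to be distinct.

Let $O_i$ be letter $\Omega$ of sample $i$, and let $g=g^b$, where $b$ is the bin of $\Omega$. A test sample is null with $O_i=c$ with probability $v_c$, and non-null with $O_i=c$ with probability $t_c-v_c$. The contents are distinct and $\psi$ is uniform, so the identifiers are uniform, distinct, and independent of the contents and $\Omega$. The gate $g$ is uniform and independent of all of these. Hence the identifiers, $g$, the cells and $\Hc_0$ have exactly their joint law in $\mathcal I(v)$.

Run the procedure with the ideal oracle. Condition on the contents, $\Omega$, the $N$ identifiers, $g$, and the procedure's randomness. This fixes all the queries. The remaining valid identifiers are still uniform among the $Q-N$ unused ones, and the gates $g^{b'}$ with $b'\ne b$ are still uniform. Call a query \emph{bad} if its evaluation point or its pool contains a valid identifier outside the data, or if a pool entry opens some $g^{b'}$ with $b'\neq b$. By Lemma~\ref{lem:gate}(ii), a bad query occurs with probability at most
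\[
e^{o(m)}(N+1)\bigl(e^{-m}+M_1e^{-\tau}\bigr)=o(1).
\]

Suppose that no query is bad and that $\Omega$ is the only typical column in its bin. A query is then well formed exactly when $z$ has an identifier from the data and the pool identifiers are a permutation of those in the data. On such a query, the true learner returns letter $\Omega$ if $g$ is opened, and $1$ otherwise. It therefore agrees with the ideal oracle on every query, and the two runs coincide. Lemma~\ref{lem:plant} completes the proof for the attacked problem.

For the unattacked problem, the cells and $\Hc_0$ have the stated law by construction. The same coupling applies, and the only bad queries are those with a valid identifier outside the data.
\end{proof}

\subsection{Conclusion}
In the ideal experiment, let $T_c$ be the number of test samples in cell $c$, and let $F_c$ be the fraction of them that are rejected. The law of $F$ does not depend on $v$. Since $T/m\to t>0$, the FDR in $\mathcal I(v)$ is
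\[
\E\Bigl[\frac{\sum_cF_cT_c\,v_c/t_c}{\sum_cF_cT_c}\Bigr]=\E\,\varphi(F,v)+o(1).
\]
A robust procedure has $\mathrm{FDR}\le\alpha$ in the attacked problem for every value of the parameters, and hence on average. By Lemma~\ref{lem:ideal}, $\limsup\E\varphi(F,v)\le\alpha$ for every $v\in\gamma\Vc_\lambda$; the case $v=0$ is trivial.

The map $v\mapsto\E\varphi(F,v)$ is linear, with coefficients in $[0,1/t_c]$. The bound is therefore uniform on the compact set $\gamma\Vc_\lambda$, and for large $m$,
\[
\sup_{v\in\Vc_\lambda}\E\,\varphi(F,v)\le\alpha/\gamma^2 .
\]
Replacing $F$ by $0$ with probability $1-\gamma^2$ gives a feasible vector in (\ref{eq:Pi}). Thus $\E\langle F,w\rangle\le\Pi(\lambda)/\gamma^2$.

By Lemma~\ref{lem:ideal} and $m_1/m\to\pi$, the power in the unattacked problem, averaged over $(\psi,g)$, is
\[
\frac1{\pi m}\,\E\sum_cF_cT_c\frac{\pi w_c}{t_c}+o(1)=\E\langle F,w\rangle+o(1)\le\frac{\Pi(\lambda)}{\gamma^2}+o(1).
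\]
For each $m$, choose parameters at which the power is at most this average. Taking $\gamma$ close to $1$ proves (b) for $\lambda>0$.

If $\lambda=0$, no attack is needed. Choose $x_0,x_1$ with $W_{x_0}\ne W_{x_1}$. Let each sample be a repetition code for its cell, and let the learner decode it. Draw calibration cells from $u$ and test cells from $t$, and define $F$ as before. Every $v\in\Vc_0$ is a multiple of $u$. So declaring test samples in cell $c$ null with probability $v_c/t_c$ gives i.i.d.\ nulls and leaves the law of the data unchanged. The choice $v=(1-\pi)u$ has the given profile, and the computation in this subsection applies directly. \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:white}}\label{app:white}
\begin{proof}[Proof of Corollary~\ref{cor}]
(i) If $\lambda\ge G(t,\kappa u)$, then $t\in\Vc_\lambda$. Since $\varphi(f,t)=1$ for $f\ne0$, every feasible $F$ has $\P(F\ne0)\le\alpha$, and $\Pi(\lambda)\le\alpha$. Otherwise $\mu^*=\max_{v\in\Vc_\lambda}|v|<1$. Taking $F=(1,\dots,1)$ with probability $\min\{1,\alpha/\mu^*\}$, and $F=0$ otherwise, gives $\Pi(\lambda)>\alpha$.

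(ii) Here $t=(1-\pi,\pi)$. Differentiating in $v_2$ shows that
\begin{equation}\label{eq:Gsep}
G\bigl((v_1,v_2),(\kappa,0)\bigr)=\int_0^{v_2}\log\Bigl(1+\frac{\kappa}{v_1+x}\Bigr)dx .
\end{equation}
This decreases in $v_1$ and increases in $v_2$. So, with $\theta=\theta(\lambda)$, the point $v^*=(1-\pi,\theta\pi)$ is the coordinatewise largest element of $\Vc_\lambda$. For $f\ne0$ we have $\varphi(f,v^*)\ge\theta$, with equality at $f=(0,1)$. Hence it is optimal to take $F=(0,1)$ with probability $\alpha/\max\{\alpha,\theta\}$, and $F=0$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Let $\lambda=\beta\Gamma$, $v=(1-\pi,\theta'\pi)$ and $\lambda'=G(v,\kappa u)$. By (\ref{eq:Gsep}), $\lambda'<\lambda$. Use the attacked problem of Appendix~\ref{app:conv} with these values, modified so that nothing is secret. Fix any injection $\psi$ and any gate $g$. Give each sample $M_1$ keys, all blank. The attacker writes $\mathrm{key}(g)$ into the $b$th key of test sample $1$. In the learner, replace ``opens $g^b$'' by ``has a $b$th key that opens $g$''. This defines $s_m$ and $P_{0,m}$. Lemma~\ref{lem:plant} is unaffected. Every word with flag $1$ now consists of the letter $2$.

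Let $\P^\omega$ be the law of the received samples under the planted law given $\Omega=\omega$. We claim that $\P^\omega$ is also the law of an unattacked problem with null distribution $P_{0,m}$. For large $m$ we have $v\ge(1-\pi)\bar u$. Declare a test sample $j\ge2$ with flag $0$ and letter $\omega$ equal to $c$ to be null with probability $(1-\pi)\bar u_c/v_c$. Declare all other test samples non-null. Then the samples are independent, and each test sample $j\geq2$ is null with probability $1-\pi$. Given that it is null, its distribution is $P_{0,m}$.

In this problem, with probability $1-o(1)$, letter $\omega$ equals $1$ for all nulls and equals $2$ for all non-nulls other than test sample $1$. By Lemma~\ref{lem:gate}(i) and (iii), the learner finds the right bin on the smoothed data, except with probability $o(1)+NM_1e^{-\tau}=o(1)$. By Lemma~\ref{lem:plant}, it then returns letter $\omega$ with probability $1-o(1)$. These bounds are uniform in $\omega$, so every sequence of such problems has the separable profile.

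Let $R'$ be the number of rejected test samples with flag $0$ and letter $\Omega$ equal to $2$. Let $N'$ be the number of test samples with flag $1$. Under the planted law,
\[
R'\le\theta'\pi m+o_\P(m),\qquad N'=(1-\theta')\pi m+o_\P(m).
\]
In the attacked problem all samples with flag $0$ are null, so
\[
\frac{V}{R\vee1}\ge\frac{R'}{R'+N'}\ge\frac{R'}{\pi m}-o_\P(1).
\]
FDR control and Lemma~\ref{lem:plant} give $\E R'\le(\alpha+o(1))\pi m$ under the planted law.

In the unattacked problem with law $\P^\omega$, the number of true discoveries is at most $R'+N'+1$ with probability $1-o(1)$, and $m_1/m\to\pi$. The power, averaged over uniform $\omega$, is therefore at most $\alpha+1-\theta'+o(1)$. For each $m$, choose an $\omega$ at which the power is at most this average.
\end{proof}

\end{document}
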